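\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\epsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\tT}{\tilde{\Theta}}
\DeclareMathOperator{\mc}{mc}
\DeclareMathOperator{\mmc}{mmc}
\DeclareMathOperator{\tp}{top}
\DeclareMathOperator{\SW}{SW}
\DeclareMathOperator{\ST}{ST}
\DeclareMathOperator{\poly}{poly}

\title{Norm-by-Norm Space Bounds for\\ Symmetric Norms on Sliding Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Braverman, Wei and Zhou showed that a symmetric norm $\ell$ on $\R^n$ can be $(1+\eps)$-approximated over the last $W$ updates of a stream in $\mmc(\ell)^2\cdot\poly(1/\eps,\log n)$ bits. We determine how far this can be improved for each individual norm, on streams of length $\poly(n)$. Let $\mc_d$ be the modulus of concentration of $\ell$ on $d$ coordinates. Up to polylogarithmic factors and an additive term of at most $\min\{\eps^{-2},\sqrt n/\eps\}$, the optimal space is
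\[\max_{d\le\min(n,W)}\ \min\left\{\frac{\mc_d^2}{\eps^2},\ \frac{\sqrt d\,\mc_d}{\eps},\ W\right\}.\]
The additive term is needed for $L_1$. It disappears if $\ell$ is bounded away from $L_1$ on flat vectors of large support and $W/n$ exceeds a constant. For such norms and long enough windows, a window costs a factor $\tT(\max\{1,\mc_n/(\eps\sqrt n)\})$ more than an insertion-only stream. One universal sketch attains the upper bound for all norms and accuracies. For long windows we obtain nearly tight bounds for the $L_p$, top-$k$ and $k$-support norms. Finally, we construct an Orlicz norm, depending on $n$, for which embedding a two-dimensional subspace into the same unweighted norm with error $1/10$ requires $\Omega(n)$ rows.
\end{abstract}

\section{Introduction}
A streaming algorithm for norm estimation reads the updates to a vector once and must report the length of the vector using little memory. Many notions of length, including the $L_p$, top-$k$ and $k$-support norms, depend only on the multiset of magnitudes of the coordinates.

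\begin{definition}[Symmetric norm]
A norm $\ell$ on $\R^n$ is \emph{symmetric} if permuting coordinates and changing their signs leaves its value unchanged.
\end{definition}

Restrict $\ell$ to $d$ coordinates, and let $\mc_d=\mc_d(\ell)$ be the ratio between its maximum and its median on the Euclidean unit sphere of $\R^d$. This ratio is the \emph{modulus of concentration}, and $\mmc(\ell)=\max_d\mc_d$. B{\l}asiok \emph{et al.}~\cite{BBCKY17} proved that the space needed to approximate $\ell$ on turnstile streams is $\mmc(\ell)^2$, up to a factor $\poly(1/\eps,\log n)$.

\paragraph{Sliding window model.}
In the model of Datar \emph{et al.}~\cite{DGIM02}, an update expires once $W$ newer ones have arrived. Braverman, Wei and Zhou~\cite{BWZ21} gave the first $(1+\eps)$-approximation for general symmetric norms in this model, with a stated bound of $O(\mmc(\ell)^2\eps^{-16}\log^{20}n)$ bits. This leaves two questions. What is the correct dependence on $\eps$ for a given norm? And when does expiration make that norm harder to estimate?

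\paragraph{Problem statement.}
The input is a sequence of at most $m$ elements of $[n]$, where $2W\le m\le\poly(n)$ and $n\ge4$. The vector $f$ counts the occurrences of each element among the last $W$ updates. Given $\eps\in(0,1/2]$, the algorithm must output a number in $(1\pm\eps)\ell(f)$ with probability at least $2/3$ when the stream ends. Let $\SW(\ell,\eps)\ge1$ be the least number of bits that suffices. Let $\ST(\ell,\eps)\ge1$ be the same quantity for streams of length exactly $W$, where nothing expires. As in~\cite{BBCKY17}, algorithms evaluate $\ell$ through an oracle that reads a vector one coordinate at a time. The notation $\tO,\tT$ hides powers of $\log n$, but no powers of $\eps$.

\subsection{Our Results}
Put $N=\min(n,W)$ and
\[\Phi(\ell,\eps)=\max_{d\le N}\min\left\{\frac{\mc_d^2}{\eps^2},\frac{\sqrt d\,\mc_d}{\eps},W\right\},\qquad
\Lambda=\Phi(L_2,\eps)=\min\left\{\frac1{\eps^2},\frac{\sqrt N}{\eps},W\right\}.\]
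The $L_1$ norm is special, since the $L_1$ norm of a full window is always $W$. The next definition excludes this behavior at the largest scale. Let $\phi(d)$ be the norm of a vector with $d$ ones and $n-d$ zeros, and let $\psi(d)=\phi(d)/d$.

\begin{definition}[Curved norm]
For $\gamma\in(0,1/2]$, the norm $\ell$ is \emph{$\gamma$-curved} if $\psi(n)\le(1-\gamma)\psi(\lfloor n/2\rfloor)$.
\end{definition}

\begin{theorem}\label{thm:main}
Every symmetric norm satisfies $\SW(\ell,\eps)+\Lambda=\tT(\Phi(\ell,\eps))$, with hidden factors independent of $\ell$ and $\eps$. Moreover, for every $\gamma$ there is a constant $C_\gamma$ such that, if $\ell$ is $\gamma$-curved and $W\ge C_\gamma n$, then $\SW(\ell,\eps)=\tT_\gamma(\Phi(\ell,\eps))$.
\end{theorem}

Figure~\ref{fig:results} lists some consequences. Its last row consists of norms with the same value of $\mmc$, up to logarithms, whose complexities have different exponents of $1/\eps$. Thus no formula in $\mmc(\ell)$ and $\eps$ alone is tight.

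\begin{figure}[!htb]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}\hline
Norm & Optimal space, up to $\poly(\log n)$ & Reference\\\hline\hline
$L_p$, $1<p\le2$ & $\min\{1/\eps^2,\ \sqrt n/\eps\}$ & Corollary~\ref{cor:lp}\\\hline
$L_p$, $p>2$ & $\min\{n^{1-2/p}/\eps^2,\ n^{1-1/p}/\eps\}$ & Corollary~\ref{cor:lp}\\\hline
Top-$k$, $k\le n/2$ & $\min\{n/(k\eps^2),\ n/(\sqrt k\,\eps)\}$ & Corollary~\ref{cor:lp}\\\hline
$k$-support, $k\ge4$ & $\min\{1/\eps^2,\ \sqrt k/\eps\}$ & Corollary~\ref{cor:ksup}\\\hline
$\max\{L_\infty,S^{-1/p}L_p\}$, $1<p\le2$, $n\ge2S/\eps^2$ & $S/\eps^p+1/\eps^2$ & Corollary~\ref{cor:mix}\\\hline
\end{tabular}
\caption{Matching bounds for fixed $p$ and windows of length $W\ge Cn/\eps$.}
\label{fig:results}
\end{figure}

As in~\cite{BWZ21}, the upper bound comes from a universal sketch. It is given only a space budget.

\begin{theorem}\label{thm:universal}
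For every $S\ge1$ there is a sliding window algorithm using $\tO(S)$ bits that implicitly describes a vector $\widehat f$ with the following property. With high probability, $\ell(\widehat f)\in(1\pm\eps)\ell(f)$ for all symmetric norms $\ell$ and all $\eps$ with $\Phi(\ell,\eps)\le S$.
\end{theorem}

For curved norms we can also say when expiration matters. It costs only logarithmic factors down to accuracy $\mc_n/\sqrt n$, and below that its cost grows linearly in $1/\eps$.

\begin{theorem}\label{thm:price}
If $\ell$ is $\gamma$-curved and $W\ge C_\gamma n/\eps$, then
\[\frac{\SW(\ell,\eps)}{\ST(\ell,\eps)}=\tT_\gamma\left(\max\left\{1,\frac{\mc_n}{\eps\sqrt n}\right\}\right).\]
\end{theorem}

In our lower bounds, the last player raises a set of $k$ coordinates until the norm responds to each unit of mass in that set. Depending on $\eps$, an estimate then reveals an element common to many players, or an inner product with one player's input, or such an inner product at any of many past times. The last case gives the term $\sqrt d\,\mc_d/\eps$. For the upper bound we estimate the sum of the $k$ largest frequencies for every $k$. Nested subsampling makes the errors in the individual frequencies cancel, including the errors caused by expiration.

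\paragraph{Related work.}
The lower bound of~\cite{BBCKY17} is $\Omega(\mmc(\ell)^2)$, for turnstile streams and constant $\eps$. Krauthgamer and Reitblat~\cite{KR22} give a $(2+\eps)$-approximation for symmetric norms on sliding windows. For $L_p$, Woodruff and Zhou~\cite{WZ21} improved on smooth histograms~\cite{BO07}, obtaining $\tO(\eps^{-2})$ bits for $p\le2$ and $\tO(n^{1-2/p}\eps^{-2})$ bits for integer $p>2$. Feng, Swartworth and Woodruff~\cite{FSW25} determined the powers of $\log n$ for $1<p\le2$ over large universes. We know of no published bound for general symmetric norms on sliding windows that is tight in $\eps$.

Our reductions use the encoding of indexing into Hamming distance from~\cite{Woo04,JKS08}, and Ganguly's idea~\cite{Gan12} of letting the last player in set disjointness try every element. The algorithm uses CountSketch~\cite{CCF04} and recursive subsampling~\cite{IW05,BO13}. Woodruff, Xie and Zhou~\cite{WXZ26} recently used a related telescoping over accuracies to remove bias in $L_p$ estimation. Recording the times at which a counter crosses a grid is in the spirit of Lee and Ting~\cite{LT06}, and fourth-moment chaining for signed counters appears in~\cite{BCINWW17}.

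\paragraph{Orlicz norm regression.}
The second result of~\cite{BWZ21} concerns the Orlicz norm $\|y\|_G$, the value $\alpha$ with $\sum_iG(|y_i|/\alpha)=1$, for convex $G$ of at most quadratic growth. It states that $\tO(d^2\Delta\eps^{-2}\log\kappa)$ rescaled rows of $\mathbf A\in\R^{n\times d}$ form a matrix $\mathbf M$ with $\|\mathbf Mx\|_G\in(1\pm\eps)\|\mathbf Ax\|_G$ for all $x$. Here $\kappa$ bounds the ratio of nonzero singular values of any block of consecutive rows, and $\Delta$ measures the variation of $G(t)/t$ over the nonzero entries of unit vectors $\mathbf Ax$. We show that no such bound holds uniformly in $G$.

\begin{theorem}\label{thm:orlicz}
Let $d$ divide $n$. There are a convex, strictly increasing $G$ with $G(0)=0$ and $G(t)/t^2$ nonincreasing, and a matrix $\mathbf A\in\R^{n\times d}$ with $\Delta=1$ and $\kappa\le\sqrt2$, with the following property. If $D\le\sqrt d$ and a matrix $\mathbf M$ satisfies $\|\mathbf Ax\|_G\le\|\mathbf Mx\|_G\le D\|\mathbf Ax\|_G$ for all $x$, then $\mathbf M$ has at least $n(1/D-1/\sqrt d)^2$ rows.
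\end{theorem}

\subsection{Preliminaries}
Let $L=\log_2 n$. High probability means $1-n^{-c}$ for any desired constant $c$. We write $\one_Z$ for the indicator vector of a set $Z$, and $w(Z)=\sum_{i\in Z}w_i$. Let $x^*$ be the decreasing rearrangement of $|x|$, extended by zeros, and let $\tp_k(x)=\sum_{i\le k}x_i^*$.

Ky Fan's dominance theorem~\cite[Chapter IV]{Bha97} says that if $\tp_k(x)\le\tp_k(y)$ for all $k$, then $\ell(x)\le\ell(y)$ for every symmetric norm. Hence $\phi$ is nondecreasing, $\psi$ is nonincreasing, and
\begin{equation}\label{eq:flat}
\phi(k)x_k^*\le\psi(k)\tp_k(x)\le\ell(x).
\end{equation}
It also follows that moving mass from a smaller to a larger coordinate of a nonnegative vector cannot decrease its norm.

A \emph{norming functional} at $x$ is a vector $w$ with $\langle w,x\rangle=\ell(x)$ and $\langle w,y\rangle\le\ell(y)$ for all $y$. We may take $w_i\le w_j$ whenever $x_i\le x_j$. For $x_i<x_j$ this follows by swapping the two coordinates, and for ties by averaging $w$ over the permutations that fix $x$.

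We work with the following version of $\mc_d$, which satisfies $1\le\mu_d\le\sqrt d$:
\[\mu_d=\frac{\sqrt d}{\phi(d)}\max_{k\le d}\frac{\phi(k)}{\sqrt k}.\]

\begin{lemma}[Flat vectors determine the modulus]\label{lem:flat}
$\Omega(L^{-1/2})\le\mc_d/\mu_d\le O(L^{1/2})$.
\end{lemma}
\begin{proof}
Let $b=\max_{k\le d}\phi(k)/\sqrt k$. The maximum of $\ell$ on the sphere is at least $b$. For a unit vector $x$, Cauchy--Schwarz gives $\ell(x)\le\sum_j\phi(2^j)x^*_{2^j}\le b\sum_j2^{j/2}x^*_{2^j}=O(b\sqrt L)$. With probability greater than $1/2$, a random unit vector has all coordinates $O(\sqrt{L/d})$ and at least half of them $\Omega(1/\sqrt d)$ in magnitude. So the median is between $\Omega(1)$ and $O(\sqrt L)$ times $\phi(d)/\sqrt d$, as in~\cite[Lemma 3.12]{BBCKY17}.
\end{proof}

We need the following known results.

\begin{theorem}[Indexing]\cite{KNR99}\label{thm:index}
Alice has $K$ bits and Bob has an index. Any public-coin one-way protocol in which Bob learns the indexed bit with probability at least $0.6$ sends $\Omega(K)$ bits.
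\end{theorem}

\begin{theorem}[Multiparty disjointness]\cite{CKS03}\label{thm:disj}
Suppose $t\le Q$ players hold subsets of $[Q]$ that are either pairwise disjoint, or have one element common to all and are otherwise disjoint. Any randomized one-way protocol that distinguishes the cases with probability $0.99$ sends $\Omega(Q/t)$ bits in total.
\end{theorem}

\begin{theorem}[Maximal inequality]\cite[Theorem 10.2]{Bil99}\label{thm:max}
Let $X_0,\ldots,X_K$ be random variables and $F_0\le\dots\le F_K$ be numbers with $\mathbb E(X_j-X_i)^4\le3(F_j-F_i)^2$ for all $i\le j$. Then $\Pr[\max_j|X_j-X_0|\ge a]=O((F_K-F_0)^2/a^4)$ for all $a>0$.
\end{theorem}

\section{Row Reduction for Orlicz Norms}
In this section, we construct an Orlicz norm that is nearly Euclidean on few coordinates but contains a copy of $L_1$ spread over many.

\begin{proof}[Proof of Theorem~\ref{thm:orlicz}]
Let $\delta=\sqrt{d/n}$ and $G(t)=\max\{t^2,\delta t\}$ for $t\ge0$. Let the rows of $\mathbf A$ run cyclically through the standard basis of $\R^d$. In a block of consecutive rows the multiplicities differ by at most one, so $\kappa\le\sqrt2$. If $\|x\|_1=\delta$, then every entry of $\mathbf Ax$ lies in the range where $G(t)=\delta t$, and $\sum_iG(|(\mathbf Ax)_i|)=(n/d)\delta^2=1$. Hence $\|\mathbf Ax\|_G=\|x\|_1/\delta$ for all $x$, and $\Delta=1$.

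Suppose $\mathbf M$ has $r$ rows. Since $t^2\le G(t)\le t^2+\delta t$, every $y\in\R^r$ satisfies
\[\|y\|_2\le\|y\|_G\le\|y\|_2+\delta\|y\|_1\le(1+\delta\sqrt r)\|y\|_2.\]
Each column of $\mathbf M$ therefore has Euclidean length at most $D/\delta$. By averaging, some $x\in\{\pm1\}^d$ has $\|\mathbf Mx\|_2\le\sqrt d\,D/\delta$. Then $d/\delta\le\|\mathbf Mx\|_G\le(1+\delta\sqrt r)\sqrt d\,D/\delta$, which rearranges to the claim.
\end{proof}

For $d=2$ and error $1/10$ we have $D=11/9$, so at least $n/100$ rows are needed. The discrepancy with~\cite[Lemma 2.3 and Theorem 2.5]{BWZ21} arises because the algorithm there places the sampling weight inside $G$, while the analysis places it outside. The example does not affect embeddings into \emph{weighted} Orlicz norms~\cite{SWYZZ19}, and it is not a space lower bound.

\section{Lower Bounds in the Sliding Window Model}
In this section, we prove a lower bound for a single dimension $d$ with $4\le d\le n$. Let $k=k(d)$ maximize $\phi(k)/\sqrt k$ among the powers of two that are at most $d/4$, and let $\rho=\phi(k)/\phi(d)\in[k/d,1]$. For each $j\le d$, one of these powers $j'$ lies in $[j/8,j]$, and $\phi(j)\le(j/j')\phi(j')$. Therefore
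\begin{equation}\label{eq:growth}
\phi(j)\le3\sqrt{j/k}\,\phi(k)\quad(j\le d),\qquad\text{and so}\qquad\mu_d\le3\rho\sqrt{d/k}.
\end{equation}
Call $d$ \emph{$\gamma$-good} if $\psi(d)\le(1-\gamma)\psi(k)$. We use two sources of good dimensions. If $\ell$ is $\gamma$-curved, then $n$ is $\gamma$-good. If $\mu_d\ge6$, then $d$ is $\frac12$-good, because $\psi(k)/\psi(d)=\rho d/k\ge\mu_d/3$.

We first treat accuracies below $\rho$. Here the window must remember $R$ past epochs.

\begin{lemma}[Two players]\label{lem:two}
For every $\gamma\in(0,1/2]$ there is a constant $C_\gamma$ such that the following holds. Let $d$ be $\gamma$-good, let $R\ge1$ be an integer, and let $r\le k$ be a power of two. If $C_\gamma\eps R\sqrt r\le\rho$ and $W\ge C_\gamma Rd$, then $\SW(\ell,\eps)=\Omega_\gamma(Rrd/k)$. For $R=1$ the bound also holds for $\ST(\ell,\eps)$.
\end{lemma}
\begin{proof}
Let $\alpha$ be the largest number of the form $2^{-i}$ with $3\sqrt\alpha\le\gamma/8$. If $r<128/\alpha$, replace $r$ by $1$, which loses a factor depending only on $\gamma$. All vectors below are supported on $[d]$.

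\emph{The stream.} In the first half of $[d]$, take $Q=\lfloor d/(4k)\rfloor$ disjoint blocks of $2k$ coordinates. Split each block into $r$ pairs of bundles, with $k/r$ coordinates per bundle. A string of $r$ bits selects one bundle from each pair, and so selects $k$ coordinates of the block. Set
\[A=\left\lceil\frac{6R}{\gamma\rho}\right\rceil,\qquad P=Rd+Qk+(d-2k)+Ak\le\frac{9Rd}{\gamma},\qquad\lambda=\lfloor W/P\rfloor.\]
Let the padding vector $p$ spread $W-\lambda P<P$ units as evenly as possible over the last $\lceil d/2\rceil$ coordinates. Its entries are at most $19R/\gamma$, which is at most $\lambda R$ for large $C_\gamma$.

Alice has one string for each block and each epoch $\tau\in[R]$. Let $y_\tau$ be the indicator vector of the $Qk$ coordinates selected in epoch $\tau$. For $\tau=1,\ldots,R$, she inserts $\lambda(\one_{[d]}-y_\tau)$ and then $\lambda y_\tau$. She sends the memory state to Bob.

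Bob has an epoch $\tau$, a block $B$, and a string that selects $Z\subset B$. He inserts $\lambda(\tau\one_{[d]}+\one_{[d]\setminus B}+A\one_Z)+p$. The window now begins exactly at Alice's insertion of $\lambda y_\tau$, so its vector is
\[x=\lambda\left(R\one_{[d]}+y_\tau+\one_{[d]\setminus B}+A\one_Z\right)+p.\]
The stream has length at most $2W$. If $R=1$, Alice can omit her first insertion, and the length is exactly $W$. The entries of $x-\lambda A\one_Z$ are at most $3\lambda R$, so
\begin{equation}\label{eq:size}
\ell(x)\le3\lambda R\phi(d)+\lambda A\phi(k)\le9\lambda R\phi(d)/\gamma.
\end{equation}

\emph{The norm responds to agreements.} Let $j$ be the number of positions where Bob's string agrees with Alice's string for $(\tau,B)$. The multiset of entries of $x$ depends only on $j$, so $\ell(x)=h(j)$ for a fixed function $h$. Increasing $j$ moves mass from $B\setminus Z$ to larger entries in $Z$, so $h$ is nondecreasing.

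Let $w$ be a norming functional in $\R^d$ at a vector $x$ with $j=0$. The entries of $x$ on $B\setminus Z$ equal $\lambda(R+1)$, the smallest value in $x$. Hence $w_i\le w([d])/d\le\psi(d)$ on these coordinates, and $w(B\setminus Z)\le(1-\gamma)\phi(k)$. On the other hand,
\[\lambda A\phi(k)\le\langle w,x\rangle\le\lambda A\,w(Z)+3\lambda R\phi(d),\]
so $w(Z)\ge(1-\gamma/2)\phi(k)$. Applying $w$ to $x+\lambda\one_Z-\lambda\one_{B\setminus Z}$ gives
\begin{equation}\label{eq:rise}
h(r)-h(0)\ge\lambda\gamma\phi(k)/2.
\end{equation}
If $r=1$, this gap exceeds $2\eps$ times the bound \eqref{eq:size} for large $C_\gamma$. Bob then learns any one of Alice's $RQ$ bits, and Theorem~\ref{thm:index} finishes the proof.

Otherwise let $r'=\alpha r\ge128$ and $g=\lfloor\sqrt{r'}\rfloor$. By the triangle inequality, monotonicity and \eqref{eq:growth}, the function $h$ rises by at most $\lambda\phi(\alpha k)\le\lambda\gamma\phi(k)/8$ over any $r'$ steps. So $h(r-r')-h(r')\ge\lambda\gamma\phi(k)/4$ by \eqref{eq:rise}. At most $r/g$ steps of length $g$ cover $[r',r-r']$, so some $j_0$ in this interval satisfies
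\[h(j_0+g)-h(j_0)\ge\frac gr\cdot\frac{\lambda\gamma\phi(k)}4\ge\frac{\lambda\gamma\sqrt\alpha\,\phi(k)}{8\sqrt r}.\]
For large $C_\gamma$ this again exceeds $2\eps$ times \eqref{eq:size}. Thus a correct estimate distinguishes $j\le j_0$ from $j\ge j_0+g$.

\emph{Encoding.} Let $q$ be the largest odd integer that is at most $r'/81$. Alice splits an indexing instance into $RQ$ pieces $v\in\{\pm1\}^q$, one for each epoch and block. As in~\cite{JKS08}, the players draw public uniform vectors $z_1,\ldots,z_{r'}\in\{\pm1\}^q$. For $l\le r'$, bit $l$ of Alice's string is the sign of $\langle z_l,v\rangle$. To learn $v_i$, Bob uses $z_{l,i}$ as his bit $l$. These bits agree independently with probability $\frac12+v_i\beta$, where
\[\beta=2^{-q}\binom{q-1}{(q-1)/2}\ge\frac1{3\sqrt q}\ge\frac3{\sqrt{r'}}.\]
Alice's other $r-r'$ bits are fixed, and Bob agrees with exactly $j_0-r'/2$ of them. By Chebyshev's inequality, $v_i(j-j_0)\ge\sqrt{r'}$ with probability at least $15/16$. Bob therefore learns $v_i$ with probability at least $2/3-1/16>0.6$. By Theorem~\ref{thm:index}, the state has $\Omega(RQq)$ bits.
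\end{proof}

For accuracies above $\rho$, one block is too small to change the estimate. We therefore let many players add to it.

\begin{lemma}[Many players]\label{lem:many}
Let $W\ge2d$ and $t=200+\lceil400\eps/\rho\rceil$. Then $\ST(\ell,\eps)=\Omega(d/(kt^2L))$.
\end{lemma}
\begin{proof}
Take $Q=\lfloor d/(2k)\rfloor$ disjoint blocks of $k$ coordinates in the first half of $[d]$. We may assume $Q\ge t^2$, since the bound is trivial otherwise. Let $\lambda=\lfloor W/(2d)\rfloor$ and $A=\lceil16/\rho\rceil$. By \eqref{eq:growth} with $j=d$, we have $Ak\le51\sqrt{kd}\le51d/t\le d$.

Given an instance of Theorem~\ref{thm:disj}, each player adds $\lambda$ to every coordinate of every block in their set. The players pass on the memory state and the total size $c$ of the sets. If $c<t$ or $c>Q$, then $c$ determines the answer, so assume $t\le c\le Q$. The last player tries each block $Z$ on a separate copy of the state. They insert $\lambda A\one_Z$, and then pad the stream to length $W$ evenly over the last $\lceil d/2\rceil$ coordinates. Each padding entry is at most $8\lambda$.

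Let $x_a$ be a vector with height $\lambda(A+a)$ on $Z$, height $\lambda$ on $c-a$ other blocks, and this padding. If the sets are disjoint, every trial produces a permutation of $x_0$ or $x_1$. Its norm is at most
\[\ell(x_1)\le\lambda A\phi(k)+8\lambda\phi(d)\le25\lambda\phi(d).\]
If the sets intersect, some trial produces a permutation of $x_t$. A norming functional $w$ at $x_1$ has $w(Z)\ge\phi(k)-8\phi(d)/A\ge\phi(k)/2$, as in the previous proof. Using \eqref{eq:growth} and $t\ge200$,
\[\ell(x_t)-\ell(x_1)\ge\frac{\lambda(t-1)\phi(k)}2-\lambda\phi((t-1)k)\ge\frac{\lambda t\phi(k)}4>4\eps\,\ell(x_1).\]
Since $\eps\le1/2$, correct estimates separate the two cases. Medians of $O(L)$ independent runs make all $Q$ trials correct with probability $0.99$. The protocol sends $O(tL\cdot\ST(\ell,\eps))$ bits, which must be $\Omega(Q/t)$.
\end{proof}

From now on we take $C_\gamma\ge C_{1/2}\ge2$.

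\begin{theorem}[Lower bound at a good dimension]\label{thm:lower}
If $d$ is $\gamma$-good and $W\ge C_\gamma d$, then
\[\SW(\ell,\eps)=\Omega_\gamma\left(\frac1L\min\left\{\frac{\mu_d^2}{\eps^2},\frac{\sqrt d\,\mu_d}\eps,W\right\}\right),\qquad
\ST(\ell,\eps)=\Omega_\gamma\left(\frac1L\min\left\{\frac{\mu_d^2}{\eps^2},d\right\}\right).\]
\end{theorem}
\begin{proof}
Let $z=\rho/(C_\gamma\eps)$, so that $z\sqrt{d/k}=\Omega_\gamma(\mu_d/\eps)$ by \eqref{eq:growth}. Note that $\SW\ge\ST$.

If $z<1$, Lemma~\ref{lem:many} has $t=O_\gamma(1/z)$ and gives $\ST=\Omega_\gamma(z^2d/(kL))$. If $1\le z<\sqrt k$, apply Lemma~\ref{lem:two} with $R=1$ and the largest power of two $r\le z^2$. This gives $\ST=\Omega_\gamma(z^2d/k)$. If $z\ge\sqrt k$, apply it with $r=k$. Then $R=1$ gives $\ST=\Omega_\gamma(d)$, and $R=\lfloor\min\{z/\sqrt k,W/(C_\gamma d)\}\rfloor$ gives $\SW=\Omega_\gamma(\min\{zd/\sqrt k,W\})$.
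\end{proof}

\section{Approximate Top-$k$ Sums in the Sliding Window Model}
In this section, we build the sketch that matches Theorem~\ref{thm:lower}. Fix an integer $1\le s\le\poly(n)$.

A \emph{signed counter} adds $\zeta(i)$ whenever an element $i$ assigned to it arrives, where the signs $\zeta(i)$ are uniform and four-wise independent. For a power of two $\theta\ge1$, we keep an anchor for the counter, initially $0$. Whenever the counter reaches distance $\theta$ from the anchor, the anchor moves to the counter. We call this event a \emph{$\theta$-tick}. The directions of the ticks in the window determine the change of the counter during the window up to error $2\theta$, and exactly if $\theta=1$. We first show that there are few ticks.

\begin{lemma}[Number of ticks]\label{lem:ticks}
Suppose the updates assigned to a counter during the window have frequency vector $u+v$, where $u$ and $v$ have disjoint supports. The expected number of $\theta$-ticks in the window is $O(1+\|u\|_1/\theta+\|v\|_2^2/\theta^2)$.
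\end{lemma}
\begin{proof}
Let $v(\tau)$ be the part of $v$ that has arrived by time $\tau$. Put $X_\tau=\langle\zeta,v(\tau)\rangle$ and $F_\tau=\|v(\tau)\|_2^2$. Since all updates are insertions, for $\tau\le\tau'$ we have
\[\mathbb E(X_{\tau'}-X_\tau)^4\le3\|v(\tau')-v(\tau)\|_2^4\le3(F_{\tau'}-F_\tau)^2.\]
Between consecutive ticks $\tau<\tau'$ in the window, the counter changes by $\theta$. For at most $2\|u\|_1/\theta$ such pairs, $u$ contributes at least $\theta/2$. Every other pair has $|X_{\tau'}-X_\tau|\ge\theta/2$, and the intervals $(F_\tau,F_{\tau'}]$ of these pairs are nonempty and disjoint.

A cell of depth $i\ge0$ is an interval $\theta^22^{-i}\cdot[a,a+1)$ with $a$ an integer. At most $\|v\|_2^2/\theta^2$ pairs have $F_\tau$ and $F_{\tau'}$ in different cells of depth $0$. Charge each remaining pair to the smallest cell containing both values. The midpoint of that cell lies in $(F_\tau,F_{\tau'}]$, so no cell is charged twice. A cell is charged only if $X$ varies by $\theta/2$ while $F$ lies in it. By Theorem~\ref{thm:max}, this has probability $O(4^{-i})$ at depth $i$. At most $2^i(1+\|v\|_2^2/\theta^2)$ cells of depth $i$ meet $[0,\|v\|_2^2]$, and summing over $i$ proves the lemma.
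\end{proof}

\begin{lemma}[Point queries]\label{lem:point}
There is a data structure \textsc{PointQuery} of $O(sL^3)$ bits with the following guarantee. If the window vector is $x=u+v$, where $u$ and $v$ have disjoint supports, then with high probability it returns estimates satisfying
\[|\widehat x_i-x_i|\le\Delta:=\frac{\|u\|_1}s+\frac{\|v\|_2}{\sqrt s}\qquad\text{for all }i.\]
It is not given $u$, $v$ or $\Delta$.
\end{lemma}
\begin{proof}
Use $O(L)$ independent rows. Each row hashes the universe pairwise independently into $\Theta(s)$ signed counters, at least $200s$ of them. For each power of two $\theta\le2m$, a row stores the time, counter and direction of its last $Cs$ $\theta$-ticks, and the time of the last tick it discarded. Here $C$ is a large constant. At query time the row uses the smallest $\theta$ for which no tick in the window has been discarded. It estimates $x_i$ by $\zeta(i)$ times the reconstructed change of the counter of $i$. The answer is the median over the rows.

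If $\Delta=0$ the answer is exact. Otherwise, let $\theta_0$ be the largest power of two that is at most $\max\{1,\Delta/4\}$, so that $\theta_0\ge\Delta/8$. Summing Lemma~\ref{lem:ticks} over the counters, a row has $O(s)$ $\theta_0$-ticks in the window in expectation. With probability $0.9$ it therefore uses some $\theta\le\theta_0$, and its reconstruction error is at most $\Delta/2$.

At most $2s$ coordinates of $x$ exceed $\Delta$, and the others have squared length at most $\Delta\|u\|_1+\|v\|_2^2\le2s\Delta^2$. So $i$ collides with another large coordinate with probability at most $0.01$. By Chebyshev's inequality, the other small coordinates contribute more than $\Delta/2$ to its counter with probability at most $0.04$. Each row is thus accurate with probability at least $0.85$, and a Chernoff bound completes the proof.
\end{proof}

We now estimate $\tp_k(f)$ through the identity $\tp_k(f)=\min_t\{kt+\Gamma(t)\}$, where $\Gamma(t)=\sum_i(f_i-t)_+$; see~\cite{OT03}. Define
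\[E_D(f)=\tp_D(f)+\sqrt D\,\Big(\sum_{i>D}(f_i^*)^2\Big)^{1/2}.\]
Algorithm~\ref{alg:top} estimates $\Gamma(t)$, given a guess $E$ for this quantity.

\begin{algorithm}[!htb]
\caption{One copy of the estimator for $\Gamma(t)$}\label{alg:top}
\begin{algorithmic}[1]
\Require A stream, a window length $W$ and a parameter $s$; at query time, $k\le N$, $E$ and $t\ge0$.
\State Draw independent functions $\xi_0,\ldots,\xi_{\lfloor L\rfloor}:[n]\to\{\pm1\}$, each uniform and pairwise independent.
\State $A_0\gets[n]$ and $A_{j+1}\gets\{i\in A_j:\xi_j(i)=-1\}$.
\State For each $j\le L$, run an independent \textsc{PointQuery} on the updates in $A_j$, with their original times. Call its estimates $\widehat x^{\,j}_i$.
\State At query time, set $D\gets\max(k,s)$, $J\gets\lfloor\log_2k\rfloor$ and $\Delta_j\gets\frac{100E}{s2^j}+\frac{10E}{\sqrt{Ds2^j}}$.
\State\Return $\displaystyle\widehat\Gamma(t)=\sum_{j<J}2^j\sum_{i\in A_j}\xi_j(i)\,(\widehat x^{\,j}_i-\Delta_j-t)_+\ +\ 2^J\sum_{i\in A_J}(\widehat x^{\,J}_i+\Delta_J-t)_+$.
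\end{algorithmic}
\end{algorithm}

\begin{lemma}[Errors cancel]\label{lem:cancel}
Let $E\ge E_D(f)$ and $\eta=E\sqrt{k/(sD)}$. For each $t\ge0$, with probability at least $0.9$,
\[kt+\widehat\Gamma(t)\ge\tp_k(f)-O(L\eta).\]
For $t_0=f_k^*+2\Delta_J$, with probability at least $0.9$, we have $kt_0+\widehat\Gamma(t_0)\le\tp_k(f)+O(L\eta)$.
\end{lemma}
\begin{proof}
Let $u$ consist of the $D$ largest coordinates of $f$, and let $v=f-u$. The sequences $2^j\|u_{A_j}\|_1$ and $2^j\|v_{A_j}\|_2^2$ are nonnegative martingales with means at most $E$ and $E^2/D$. By Doob's inequality, with probability at least $0.98$ neither ever exceeds $100$ times its mean. By Lemma~\ref{lem:point}, with probability at least $0.97$,
\begin{equation}\label{eq:good}
|\widehat x^{\,j}_i-f_i|\le\Delta_j\qquad\text{for all }j\le J\text{ and }i\in A_j.
\end{equation}

Put $g_i=(f_i-t)_+$. For $j<J$ and $i\in A_j$, let $e^j_i=g_i-(\widehat x^{\,j}_i-\Delta_j-t)_+$ if this number lies in $[0,\min(g_i,2\Delta_j)]$, and let $e^j_i=0$ otherwise. Under \eqref{eq:good} the first case always holds. If every positive part in $\widehat\Gamma(t)$ is replaced by $g_i$, the sum telescopes to $\Gamma(t)$. So under \eqref{eq:good} we have $\widehat\Gamma(t)=\Gamma(t)-Y+Y'$, where
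\[Y=\sum_{j<J}2^j\sum_{i\in A_j}\xi_j(i)e^j_i,\qquad Y'=2^J\sum_{i\in A_J}\left[(\widehat x^{\,J}_i+\Delta_J-t)_+-g_i\right]\ge0.\]
The signs $\xi_j$ are independent of $A_j$, of $e^j$, and of all earlier terms. Hence the terms of $Y$ are orthogonal, and
\begin{equation}\label{eq:var}
\mathbb EY^2\le\sum_{j<J}2^j\sum_{i\in[n]}\min(g_i,2\Delta_j)^2.
\end{equation}

We bound the contribution of one $j$ to \eqref{eq:var} in terms of the slack
\[\sigma(t)=kt+\Gamma(t)-\tp_k(f)=\sum_{i\le k}(t-f_i^*)_++\sum_{i>k}(f_i^*-t)_+.\]
Since $E/s\le\eta$, we have $2^j\Delta_j\le110\eta$ for all $j\le J$. So the coordinates outside the top $k$ contribute $O(\eta\,\sigma(t))$. If $k<s$, the top $k$ contribute at most $4k2^j\Delta_j^2=O(kE^2/s^2)=O(\eta^2)$. If $k\ge s$, apply $\min(g,a+b)^2\le2ga+2b^2$ to the two terms of $2\Delta_j$. The top $k$ then contribute $O(\tp_k(f)E/s+E^2/s)=O(\eta^2)$.

Thus $\mathbb EY^2=O(L\eta(\eta+\sigma(t)))$. By Chebyshev's inequality, $|Y|\le O(L\eta)+\sigma(t)$ with probability at least $0.99$. Since $kt+\widehat\Gamma(t)=\tp_k(f)+\sigma(t)-Y+Y'$, the first claim follows.

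At $t_0$ we have $\sigma(t_0)\le2k\Delta_J=O(\eta)$. Under \eqref{eq:good}, only the top $k$ coordinates contribute to $Y'$, and each of them that lies in $A_J$ adds at most $2^{J+1}\Delta_J=O(\eta)$. Fewer than two of them lie in $A_J$ in expectation. So $Y'=O(\eta)$ except with further probability $0.01$, which proves the second claim.
\end{proof}

\begin{theorem}[Top-$k$ sums]\label{thm:top}
There is a sliding window algorithm using $O(sL^5)$ bits that, with high probability, returns for all $k\le N$ a number $\widehat T_k$ with
\[|\widehat T_k-\tp_k(f)|\le\delta_k:=CL\,E_D(f)\sqrt{k/(sD)},\]
where $D=\max(k,s)$ and $C$ is a constant.
\end{theorem}
\begin{proof}
Run $O(L)$ copies of Algorithm~\ref{alg:top} and take medians. For each $k$ and each guess $E\in\{1,2,4,\ldots\}$ up to $\poly(n)$, minimize $kt+\widehat\Gamma(t)$ over $t\in2\Delta_J+\{0,\ldots,m\}$. By Lemma~\ref{lem:cancel} and a union bound, every guess $E\ge E_D(f)$ yields an interval $I_E$ of length $O(LE\sqrt{k/(sD)})$ that contains $\tp_k(f)$.

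We choose among the guesses by Lepski's method~\cite{Lep91}. Starting from the largest guess, intersect the intervals $I_E$ for as long as the intersection stays nonempty, and output a point of the last nonempty intersection. This point lies in $I_E$ for the smallest valid guess, which is at most $2E_D(f)$.
\end{proof}

\section{Symmetric Norms}
In this section, we combine the two previous sections and then evaluate the bound for specific norms.

\begin{proof}[Proof of Theorem~\ref{thm:universal}]
If $S\ge W$, store the window. Otherwise apply Theorem~\ref{thm:top} with $s=\lceil C'SL^6\rceil$ for a large constant $C'$. Let $H$ be the least concave nondecreasing function on $\{0,\ldots,N\}$ with $H(0)=0$ and $H(k)\ge\widehat T_k$ for all $k$. Output $\widehat f_k=H(k)-H(k-1)$ for $k\le N$, followed by zeros. Each coordinate can be recomputed on demand in polylogarithmic working space.

Let $y_k=\delta_k/k$ for $k\le N$. This sequence is nonincreasing, because $E_k(f)/k$ is. Hence $\tp_k(y)\ge\delta_k$. The function $k\mapsto\tp_k(f^*+y)$ is a candidate for $H$, so $\tp_k(\widehat f)\le\tp_k(f^*+y)$. Also $\tp_k(f)\le\widehat T_k+\delta_k\le\tp_k(\widehat f+y)$. All these vectors have at most $N$ nonzero entries. By Ky Fan's theorem, every symmetric norm satisfies
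\begin{equation}\label{eq:err}
|\ell(\widehat f)-\ell(f)|\le\ell(y)\le\sum_{k=2^j\le N}\phi(k)y_k=CL\sum_{k=2^j\le N}\frac{\phi(k)}{\sqrt k}\cdot\frac{E_D(f)}{\sqrt{sD}}.
\end{equation}

Let $\eps_s=\max_{d\le N}\mu_d\min\{1/\sqrt s,\sqrt d/s\}$. Fix $k$ and put $d=\min(D,N)\ge k$. By \eqref{eq:flat}, the first part of $E_D(f)$ satisfies
\[\frac{\phi(k)}{\sqrt k}\cdot\frac{\tp_D(f)}{\sqrt{sD}}\le\frac{\mu_d\sqrt d}{\sqrt{sD}}\,\ell(f)\le\eps_s\ell(f).\]
For $D<i\le N$ we have $i>s$, so \eqref{eq:flat} also gives
\[\frac{\phi(k)}{\sqrt k}\cdot\frac{f_i^*}{\sqrt s}\le\frac{\mu_i\,\ell(f)}{\sqrt{is}}\le\frac{\eps_s\ell(f)}{\sqrt i}.\]
Summing the squares over $i$ shows that each term of the last sum in \eqref{eq:err} is $O(\sqrt L\,\eps_s\ell(f))$. The relative error is therefore $O(L^{5/2}\eps_s)$.

If $\Phi(\ell,\eps)\le S<W$, then $\mc_d\min\{1/\sqrt S,\sqrt d/S\}\le\eps$ for all $d\le N$. Lemma~\ref{lem:flat} gives $\eps_s=O(\eps\sqrt{LS/s})$, so the relative error is at most $\eps$.
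\end{proof}

Let $\Psi$ be the expression $\Phi(\ell,\eps)$ with $\mu_d$ in place of $\mc_d$. By Lemma~\ref{lem:flat}, the two agree up to a factor $O(L)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The upper bounds follow from Theorem~\ref{thm:universal} and $\Lambda\le\Phi$. For the lower bound, let $d$ attain the maximum in $\Psi$, and put $c=C_{1/2}$. If $W<c$ or $\mu_d<12c$, then $\Psi=O(\Lambda)$.

Otherwise let $d'=\min(d,\lfloor W/c\rfloor)\ge d/(2c)$. Since $\psi$ is nonincreasing and $\phi$ is nondecreasing, each of the two factors in the definition of $\mu$ grows by at most $\sqrt{d/d'}$ from $d'$ to $d$. Thus $\mu_{d'}\ge(d'/d)\mu_d\ge6$. In particular $d'\ge36$ and $d'$ is $\frac12$-good, so Theorem~\ref{thm:lower} gives $\SW=\Omega(\Psi/L)$. In both cases $\SW+\Lambda=\Omega(\Psi/L)$.

If $\ell$ is $\gamma$-curved and $W\ge C_\gamma n$, then Theorem~\ref{thm:lower} with $d=n$ gives $\SW=\Omega_\gamma(\Lambda/L)$. So the additive term can be dropped.
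\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
Let $\beta_d=\mu_d/(\eps\sqrt d)\le1/\eps$. Since $W\ge n/\eps$, we have $\Psi=\max_dd\min\{\beta_d^2,\beta_d\}$. Let $\Psi_0=\max_dd\min\{\beta_d^2,1\}$. Apply Theorem~\ref{thm:lower} at a maximizer $d$ of $\Psi_0$ if $\mu_d\ge6$, and at $n$ otherwise. This gives $\ST=\Omega_\gamma(\Psi_0/L)$.

By the definition of $\mu_d$, the sequence $d\beta_d$ is nondecreasing and $\beta_{d+1}\ge\beta_d/2$. If $\beta_n>1$, then $\Psi=n\beta_n$ and $\Psi_0=n$. Keeping $n$ counters shows that $\ST=\tT_\gamma(n)$, so the ratio is $\tT_\gamma(\beta_n)$.

Now suppose $\beta_n\le1$. For any $d$ with $\beta_d>1$, let $d'$ be the first later index with $\beta_{d'}\le1$. Then $\beta_{d'}>1/2$, so $d\beta_d\le d'\beta_{d'}\le2d'\beta_{d'}^2\le2\Psi_0$. Hence $\Psi\le2\Psi_0$. Since $\ST\le\SW=\tO(\Psi)$, the ratio is $\tT_\gamma(1)$.
\end{proof}

\paragraph{Norms close to $L_1$.}
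Theorem~\ref{thm:main} does not determine the complexity of a norm that is not curved when $\Phi=\tO(\Lambda)$. In that range the complexity can jump. Take $W=2n$ and $\ell=\tp_{n-1}$, so that $\ell(f)=\|f\|_1-\min_if_i$. For $\eps\ge1/(n-1)$, the answer $\|f\|_1$ is correct and takes $O(\log n)$ bits. For $\eps\le1/(5n)$, the algorithm solves indexing and needs $\Omega(n)$ bits. Indeed, Alice inserts a set $Y\subseteq[n-1]$ and sends $|Y|$ with the state. Bob inserts every element other than $i$ and pads to length $W$ with the element $n$. The minimum frequency is then $1$ if $i\in Y$ and $0$ otherwise. So no formula that changes by a bounded factor when $\eps$ is halved can be tight for all symmetric norms.

\subsection{Applications}
Throughout this subsection, $p$ is fixed and $W\ge Cn/\eps$ for a large constant $C$, which may depend on $p$.

\paragraph{$L_p$ and top-$k$ norms.}
For $L_p$ with $p>1$, we have $\phi(d)=d^{1/p}$ and $\mu_d=\max\{1,d^{1/2-1/p}\}$. For the top-$k$ norm with $k\le n/2$, we have $\phi(d)=\min(d,k)$ and $\mu_d=\max\{1,\sqrt{d/k}\}$. These norms are curved, and the maximum in $\Psi$ is attained at $d=n$.

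\begin{corollary}\label{cor:lp}
The optimal space is $\tT(\min\{\eps^{-2},\sqrt n/\eps\})$ for $L_p$ with $1<p\le2$, and $\tT(\min\{n^{1-2/p}/\eps^2,n^{1-1/p}/\eps\})$ for $p>2$. For the top-$k$ norm with $k\le n/2$, it is $\tT(\min\{n/(k\eps^2),n/(\sqrt k\,\eps)\})$.
\end{corollary}

\paragraph{$k$-support norms.}
The unit ball of the $k$-support norm~\cite{AFS12} is the convex hull of the $k$-sparse Euclidean unit vectors. Here $\phi(d)=\max\{\sqrt d,d/\sqrt k\}$ and $\mu_d=1$. This norm is not curved for $k\le n/2$, but our tools still determine its complexity.

\begin{corollary}\label{cor:ksup}
For $4\le k\le n$, the optimal space for the $k$-support norm is $\tT(\min\{\eps^{-2},\sqrt k/\eps\})$.
\end{corollary}
\begin{proof}
On $k$ coordinates the norm is $L_2$, so the dimension $k$ is $\frac12$-good and Theorem~\ref{thm:lower} gives the lower bound. Theorem~\ref{thm:universal} gives $\tO(\eps^{-2})$ bits. For $\eps\le1/\sqrt k$, we use duality:
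\[\ell(f)=\max_w\Big\{\sum_{i<k}(w_i-w_{i+1})\tp_i(f)+w_k\|f\|_1\Big\},\]
where $w_1\ge\dots\ge w_k\ge0$ and $\|w\|_2\le1$. We know $\|f\|_1$ exactly, and we substitute $\widehat T_i$ from Theorem~\ref{thm:top} with $s\ge k$. Since $E_s(f)\le2\|f\|_1$, we have $\delta_i=O(L\sqrt i\,\|f\|_1/s)$. Moreover, $\sum_{i<k}(w_i-w_{i+1})\sqrt i\le\sum_iw_i/\sqrt i=O(\sqrt L)$ and $\|f\|_1\le\sqrt k\,\ell(f)$. The relative error is $O(L^{3/2}\sqrt k/s)$, so $s=\tO(\sqrt k/\eps)$ suffices.
\end{proof}

\paragraph{Intermediate exponents.}
Let $\ell=\max\{L_\infty,S^{-1/p}L_p\}$, where $S\ge1$, $1<p\le2$ and $n\ge2S/\eps^2$. This norm is curved, with $\phi(d)=\max\{1,(d/S)^{1/p}\}$ and $\mu_d=\max\{1,\sqrt d/\phi(d)\}$. The quantity $d/(\eps\phi(d))$ is nondecreasing in $d$, and $d/(\eps\phi(d))^2$ is nonincreasing for $d\ge S$. They meet at $d=S/\eps^p$, where both equal $S/\eps^p$. Theorem~\ref{thm:main} now gives the following.

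\begin{corollary}\label{cor:mix}
For every fixed $p\in(1,2]$, this norm has $\mmc(\ell)^2=\tT(S)$ and $\SW(\ell,\eps)=\tT(S/\eps^p+1/\eps^2)$.
\end{corollary}

\end{document}
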